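# How Sharp Must an Elbow Be? A Threshold of (1+√3)/2 for Finding k-Motiflets

Claude

*Autonomous unpublished manuscript*

## Abstract

A top $k$-Motiflet of a time series is a set of $k$ non-overlapping subsequences whose largest pairwise distance, the extent, is minimal. Schäfer and Leser choose $k$ at an elbow, where the optimal extent jumps from $k$ to $k+1$. We ask how large this jump must be to make motif discovery tractable. Our algorithms require the elbow to be *clean*: the candidate subsequences near a motif occurrence must not overlap one another. This always holds for segmented data. Our lower bounds hold for ordinary sliding windows, even at clean elbows.

Let the extent jump by a fixed factor $\gamma$. If $\gamma>(1+\sqrt3)/2\approx1.366$, an exact top $k$-Motiflet can be found in polynomial time. So can $k$ itself, given a point of the flat stretch before the elbow. If $1<\gamma<(1+\sqrt3)/2$, both tasks are NP-hard, and so is approximating the extent within any factor below $1.366$. In this range we achieve every ratio above $\rho(\gamma)=\sqrt{1+(\gamma+\sqrt{2-\gamma^2})/2}$. No ratio below $\rho(\gamma)$ is achievable unless Min-UnCut has a constant-factor approximation. The original nearest-neighbour algorithm needs $\gamma\ge2$ to guarantee exactness. Without cleanliness, the exact problem is NP-hard at arbitrarily sharp elbows.

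## 1 Introduction

Motif discovery looks for a short pattern that recurs in a long time series, such as a heartbeat or a riff. The $k$-Motiflets of Schäfer and Leser [15] ask for the $k$ occurrences that are closest to one another. Their paper gives a fast nearest-neighbour algorithm and an exact algorithm that is exponential in $k$, and it conjectures that the problem is NP-hard.

Their method does not treat all values of $k$ alike. It plots the optimal extent $EF(k)$ against $k$ and selects an elbow, where a flat stretch ends in a jump. In their experiments, the differences between the fast and the exact algorithm faded once $k$ reached the true number of occurrences. This suggests that motiflets are easy to compute exactly at the values of $k$ that matter.

A large enough jump does explain this. Suppose that $EF(k+1)>2\,EF(k)$ and that no overlaps interfere. The ball of radius $EF(k)$ around one occurrence then contains the motif and nothing else. With the better balls of Afshani and Hatami [1], any fixed jump above $\sqrt2$ suffices. Below $\sqrt2$, a ball around the motif may also contain outsiders. We show that these can still be separated from the motif, down to

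$$\gamma^*=\frac{1+\sqrt3}{2}$$

and no further. For $1<\gamma<\gamma^*$, define an angle $\theta(\gamma)\in(0°,30°)$ and a ratio $\rho(\gamma)$ by

$$\gamma^2=1+\sin2\theta(\gamma),\qquad \rho(\gamma)^2=1+\cos\theta(\gamma)=1+\frac{\gamma+\sqrt{2-\gamma^2}}2 .$$

As $\gamma$ grows from $1$ to $\gamma^*$, the ratio $\rho(\gamma)$ falls from $\sqrt2$ to $\gamma^*$.

Our contributions are as follows. The first four concern clean elbows (Definition 4).

1. We give a polynomial-time algorithm that is exact for every fixed $\gamma>\gamma^*$. For $1<\gamma<\gamma^*$ it achieves ratio $\rho(\gamma)+\varepsilon$ (Theorem 1).
2. For $\gamma<\gamma^*$, we prove that every ratio below $\gamma^*$ is NP-hard (Theorem 2). The achievable ratio therefore drops abruptly from at least $1.366$ to $1$ at the threshold.
3. We prove that $\rho(\gamma)$ is optimal on the whole range, provided that Min-UnCut has no constant-factor approximation (Theorem 3).
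4. We show that learning $k$ from a point of the preceding flat stretch has the same threshold $\gamma^*$ (Theorem 4). For exactness of the algorithm of [15], the threshold is $2$ (Proposition 5).
5. We show that cleanliness cannot be dropped (Proposition 6).

## 2 Background and Definitions

We follow [15]. A time series $T$ has length $n$, and all subsequences have length $l$.

**Definition 1.** *Distance and overlap:* We identify a non-constant subsequence with its z-normalization, the vector obtained by subtracting its mean and dividing by its standard deviation. The distance $\|p-q\|$ between subsequences is the Euclidean distance of these vectors. Two subsequences *overlap* if their offsets differ by at most $l/2$.

By default every non-constant subsequence is a *candidate*. Our algorithm also accepts a restricted list of candidates, such as one per heartbeat. Our lower bounds use the default.

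**Definition 2.** *Top $k$-Motiflet and extent function:* The *extent* of a set is its largest pairwise distance. $EF(k)$ is the least extent of $k$ pairwise non-overlapping candidates, or $\infty$ if there is no such set. A set attaining it is a *top $k$-Motiflet*. An *$\eta$-approximation* is a set of $k$ pairwise non-overlapping candidates with extent at most $\eta\,EF(k)$.

**Definition 3.** *$\gamma$-elbow:* A size $k\ge2$ is a *$\gamma$-elbow* if $EF(k+1)>\gamma\,EF(k)$.

The detection rule of [15] compares consecutive slopes, whereas we measure the height of the jump. The instances behind Theorems 2 and 4 have slope zero before the jump, so they are elbows in both senses.

**Definition 4.** *Clean size:* A size $k$ is *clean* if some top $k$-Motiflet $S$ has the following property. For every $s\in S$, the candidates within distance $EF(k)$ of $s$ are pairwise non-overlapping.

This holds when the candidates come from disjoint segments. It also holds when overlapping candidates are always more than $2\,EF(k)$ apart. It can fail for smooth series when every offset is a candidate.

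Throughout, $\gamma>1$, $\eta\ge1$ and $\varepsilon>0$ are fixed rational constants. An algorithm for clean $\gamma$-elbows must meet its guarantee whenever $k$ is one, and need not test this promise. We count arithmetic operations on the distance matrix. All reductions produce rational series of polynomial bit size.

## 3 Related Work

Without overlaps, a top $k$-Motiflet is a $k$-point subset of minimum diameter. Aggarwal et al. [2] solve this problem in the plane by reducing it to bipartite graphs of distant pairs. In high dimension, Afshani and Hatami [1] give a $(\sqrt2+\varepsilon)$-approximation and prove NP-hardness below $\sqrt{4/3}\approx1.155$. These are the best published bounds we know of. For time series, NP-hardness is still stated as a conjecture in the follow-up work [16].

Theorem 2 raises the hardness factor for sets of exactly $k$ points to $1.366$, and does so under the elbow promise. As $\gamma\to1$, Theorem 3 approaches the factor $\sqrt2$ conjectured in [1]. Table 1 summarizes the resulting picture.

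| Jump $\gamma$ at a clean elbow | Implied by [1, 15] | This paper |
|---|---|---|
| $\gamma>\sqrt2$ | exact | exact |
| $\gamma^*<\gamma<\sqrt2$ | ratio $\sqrt2+\varepsilon$ | exact |
| $1<\gamma<\gamma^*$ | ratio $\sqrt2+\varepsilon$ | ratio $\rho(\gamma)+\varepsilon$; NP-hard below $\gamma^*$; Min-UnCut-hard below $\rho(\gamma)$ |

*Table 1: Polynomial-time guarantees and lower bounds.*

The elbow promise is a stability assumption in the spirit of Bilu and Linial [6]; see [3] for stable independent sets. Its closest relative is the condition of Ostrovsky et al. [13], which compares the optimal $k$-means costs for consecutive numbers of clusters. Unlike Bilu–Linial stability, an elbow does not make the optimum unique.

We borrow several techniques. Lemma 1 is a variant of the core-set bounds in [1, 5]. The identity in Lemma 2 is a stress energy in the sense of Connelly [8]. Fleischmann et al. [10] prove a hardness factor of $1.304$ for diameter 3-clustering. They place unit vectors in signed orthants, and they observe that distant pairs in a small ball form graphs of large odd girth. We use both ideas. Our first reduction also builds on Poljak's double subdivision of edges [14].

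Min-UnCut asks for a bipartition of a graph that leaves the fewest edges uncut. It has no constant-factor approximation under the Unique Games Conjecture, unless P = NP [11]. A recent preprint [12] claims that every constant factor is NP-hard. We have not checked that proof, and we state Theorem 3 as a reduction that does not depend on it.

## 4 Exact and Approximate Motiflets at Elbows

### 4.1 Intuition

Scale the distances so that $EF(k)=\sqrt2$. A top $k$-Motiflet $S$ then fits into a unit ball, and we can guess a slightly larger one. Picture all points on its boundary, where members of $S$ are at most $90°$ apart.

If $\gamma>\gamma^*$, every outsider is more than $150°$ from some member of $S$, since otherwise it could be added to $S$ too cheaply. Call such pairs far. Three far steps end more than $90°$ from where they started, so they cannot lead from $S$ to $S$. Hence two far steps from $S$ cannot reach an outsider. The graph of far pairs is therefore bipartite, and $S$ is one side of each component. It remains to choose the sides, which is a 2-SAT problem.

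### 4.2 Two Geometric Lemmas

**Lemma 1.** *Let $S$ be a finite set of extent at most $d$, and let $t\ge1$. There are cores $c_1,\dots,c_t\in S$, with repetitions allowed, whose mean $\mu$ satisfies $\|p-\mu\|^2\le(1+1/t)d^2/2$ for all $p\in S$.*

*Proof.* Choose the cores to maximize $\sum_{i<j}\|c_i-c_j\|^2$. This sum equals $t^2v$, where $v=\frac1t\sum_i\|c_i-\mu\|^2$. Fix $p\in S$ and put $x=\|p-\mu\|^2$. Then $\sum_i\|p-c_i\|^2=t(x+v)$, so $x+v\le d^2$.

Replacing $c_i$ by $p$ does not increase the maximized sum, so
$$\sum_{j\ne i}\|p-c_j\|^2\le\sum_{j\ne i}\|c_i-c_j\|^2 .$$
Summing over $i$ gives $(t-1)t(x+v)\le2t^2v$. Thus $(t-1)x\le(t+1)v\le(t+1)(d^2-x)$, which is the claim. ∎

**Lemma 2.** *Let $0°<\theta\le30°$. Let $x_0,\dots,x_3$ lie in a ball of squared radius $(1+1/t)d^2/2$, and write $d_{ij}=\|x_i-x_j\|$. If $d_{03}\le d$ and $d_{23}^2\ge(1+\sin2\theta)d^2$, then*
$$\min(d_{01}^2,d_{12}^2)\le(1+\cos\theta+3/t)\,d^2 .$$

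*Proof.* Centre the ball at the origin. Put $a=\cos\theta$, $b=\cos2\theta$ and $g=\sin2\theta$. We expand the following sum of squares, in which the terms in $\langle x_0,x_2\rangle$ cancel:

$$
\begin{aligned}
0&\le b\,\|x_0+2a\,x_1+x_2\|^2+\|x_2-b\,x_0+g\,x_3\|^2\\
&=\sum_{i=0}^3\Lambda_i\|x_i\|^2-2ab\,(d_{01}^2+d_{12}^2)-g\,d_{23}^2+bg\,d_{03}^2 .
\end{aligned}
$$

The coefficients are

$$
\begin{aligned}
\Lambda_0&=b(1+2a+b-g), & \Lambda_1&=4ab(1+a),\\
\Lambda_2&=1+b+2ab+g, & \Lambda_3&=g(1+g-b),
\end{aligned}
$$

and all four are nonnegative. Since $2a^2=1+b$ and $b^2+g^2=1$, we have $\Lambda_0+\Lambda_2=\Lambda_1+\Lambda_3$. Call this number $\Lambda$. The hypotheses now give

$$2ab\,(d_{01}^2+d_{12}^2)\le(1+1/t)\Lambda d^2-\Lambda_3d^2=(\Lambda_1+\Lambda/t)\,d^2 .$$

Divide by $4ab$. We have $\Lambda_1/(4ab)=1+a$. From $g\le a$ and $b\ge1/2$ we get $\Lambda_3/(4ab)\le1$, so $\Lambda/(4ab)\le3$. ∎

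### 4.3 The Algorithm

**Algorithm 1** (parameters $t\in\mathbb N$ and $\beta\ge1$). For every $t$-tuple of candidates $c_1,\dots,c_t$, with mean $\mu$, and every entry $d$ of the distance matrix:

1. Let $P$ be the set of candidates $p$ with $\|p-c_1\|\le d$ and $\|p-\mu\|^2\le(1+1/t)d^2/2$. If two members of $P$ overlap, go to the next iteration.
2. Let $F$ be the graph on $P$ that joins pairs at distance greater than $\beta d$. Discard its non-bipartite components.
3. Form $B$ by taking a largest side of each remaining component. An isolated vertex has one empty side. Break ties so that $B$ has extent at most $d$ if possible, and arbitrarily otherwise.
4. For each $j\le|B|$, record the first $j$ members of $B$.

Finally, return for each $j$ the recorded $j$-set of least extent.

*Complexity:* In step 3, each tied component is a Boolean variable. The statement "$p\in B$" is a literal or a constant. Each pair at distance greater than $d$ forbids two such statements from holding together. This is a 2-SAT instance of size $O(n^2)$, solvable in linear time [4]. Distances to $\mu$ can be computed from the distance matrix, as in the proof of Lemma 1. The total time is $O(n^{t+4})$.

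**Theorem 1.** *With suitable constants $t$ and $\beta$, Algorithm 1 returns at every clean $\gamma$-elbow $k$*

*(a) a top $k$-Motiflet, if $\gamma>\gamma^*$;*

*(b) a $(\rho(\gamma)+\varepsilon)$-approximation, if $1<\gamma<\gamma^*$.*

*Proof.* In case (a), take $\theta=30°$, $\beta=\gamma$ and $t\ge3/(\gamma^2-\gamma^{*2})$. Note that $\gamma^{*2}=1+\sin60°=1+\cos30°$. In case (b), take $\theta=\theta(\gamma)$, a rational $\beta\in(\rho(\gamma),\rho(\gamma)+\varepsilon]$, and $t\ge3/(\beta^2-\rho(\gamma)^2)$. In both cases,

$$\gamma^2\ge1+\sin2\theta\qquad\text{and}\qquad\beta^2\ge1+\cos\theta+3/t .$$

Every recorded set is pairwise non-overlapping, so it suffices to find one good iteration. Let $S$ be the top $k$-Motiflet from Definition 4. Consider the iteration with $d=EF(k)$ and the cores from Lemma 1. Then $S\subseteq P$, and $P$ has no overlapping pair because $k$ is clean.

For $v\in P\setminus S$, the set $S\cup\{v\}$ has extent at least $EF(k+1)>\gamma d$. Hence

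$$\text{every }v\in P\setminus S\text{ is at distance greater than }\gamma d\text{ from some }s'\in S. \tag{1}$$

Let $s,u,v$ be a walk in $F$ with $s\in S$. If $v\notin S$, take $s'$ from (1) and apply Lemma 2 to $s,u,v,s'$. It shows that one of the two edges has length at most $\beta d$, a contradiction. So every walk of even length that starts in $S$ ends in $S$.

Moreover, $S$ contains no edge of $F$. Therefore every component that meets $S$ is bipartite, and $S$ meets it in exactly one full side. It follows that $|B|\ge k$. The set $B$ contains no edge of $F$, so its extent is at most $\beta d$. This proves (b).

In case (a) we have $\beta=\gamma$, so by (1) every component meets $S$. The extent of $B$ is at most $\gamma d<EF(k+1)$, which forces $|B|=k$. Thus $S$ takes a largest side of every component. The 2-SAT instance is satisfied by $S$, and so step 3 finds a $k$-set of extent at most $d$. ∎

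## 5 Lower Bounds

### 5.1 From Vectors to Time Series

We first turn unit vectors into a series in which no unintended sliding window forms a motif. The case $\Delta=4$ is needed only in Section 7.

**Lemma 3.** *Let $x_1,\dots,x_N\in\mathbb Q^m$ be unit vectors, with $N\ge2$ and repetitions allowed. Let $\Delta\in\{0,4\}$, and let $\Gamma\ge4$ be an integer. In polynomial time we can build a series with $l=12m+6$ and marked subsequences $W(i,o)$, for $1\le i\le N$ and $0\le o\le\Delta$, such that for some $\lambda>0$:*

1. *$W(i,o)$ and $W(i',o')$ overlap if and only if $i=i'$.*
2. *Their distance is $\lambda\|x_i-x_{i'}\|$ if $o=o'$. It is $\lambda\sqrt2$ if $o\ne o'$ and $o\equiv o'\pmod2$.*
3. *Every other pair of subsequences at distinct offsets has distance greater than $\Gamma\lambda$.*

*Proof.* The *base series* consists of $N$ blocks $0,1,0,1,\dots$ of length $l+\Delta$. Between blocks $i$ and $i+1$ we place the single value $i+1$. Number the positions of each block from $0$. In block $i$, for $j=1,\dots,m$, add $\delta x_i[j]$ at position $6j$ and $-\delta x_i[j]$ at position $6(m+j)$, where
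$$\delta=\frac{(lN)^{-2}}{13l+3\Gamma}.$$
Let $W(i,o)$ start at position $o$ of block $i$. Property 1 is immediate.

Each $W(i,o)$ contains the whole perturbation of its block. This perturbation has norm $\sqrt2\,\delta$, sums to zero, and is orthogonal to the alternating pattern. So all marked subsequences have mean $1/2$ and the same standard deviation $\sigma\ge1/2$. For different $o$, the perturbations occupy different residues modulo $6$. Property 2 follows with $\lambda=\sqrt2\,\delta/\sigma\le3\delta$.

For property 3, first consider the base series. A marked window has two distinct values. An unmarked window contains exactly one separator and has three distinct values $0<1<i+1$. An increasing affine map between two unmarked windows must fix $0$ and $1$, so it is the identity. The value and position of the separator then determine the offset. Marked windows of opposite parity have correlation $-1$. Hence every pair covered by property 3 has correlation $r<1$ in the base series.

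We can write $r=z/\sqrt{z_1z_2}$ with integers $z$ and $1\le z_1,z_2\le(lN)^2$. So either $r\le0$ or $1-r^2\ge(lN)^{-4}$. In both cases the base distance $\sqrt{2l(1-r)}$ is at least $(lN)^{-2}$.

Each centred base window has norm at least $1/\sqrt2$, and the perturbation inside it has norm at most $2\delta$. The inequality $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$ shows that its z-normalization moves by at most $6l\delta$. The distance in property 3 is therefore at least $(lN)^{-2}-12l\delta>3\Gamma\delta\ge\Gamma\lambda$. ∎

Let $D(k)$ be the least diameter of $k$ of the vectors. For $\Delta=0$, $\Gamma=4$ and $2\le k\le N$, Lemma 3 gives $EF(k)=\lambda D(k)\le2\lambda$. Each such $k$ is clean, and every approximation with ratio at most $2$ uses only marked subsequences. We may therefore argue with the vectors alone.

Both reductions use an angle $\theta\in(0°,30°)$ with rational sine and cosine. Such angles are dense. Call two unit vectors

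- *far* if their inner product is at most $-\sin2\theta$;
- *very far* if their inner product is at most $-\cos\theta$.

Very far pairs are far. The corresponding distances are at least $\sqrt2\sqrt{1+\sin2\theta}$ and $\sqrt2\sqrt{1+\cos\theta}$.

The coordinates will be the vertices of a graph, with unit vectors $e_v$. For an edge $uv$, put
$$y_{uv}=\sin\theta\,e_u-\cos\theta\,e_v,\qquad y_{vu}=\sin\theta\,e_v-\cos\theta\,e_u .$$
Then $y_{uv}$ is very far from $e_v$, $y_{vu}$ is very far from $e_u$, and $y_{uv}$ is far from $y_{vu}$.

For a vertex set $A$, let $\mathrm{in}(A)$ count the edges with both ends in $A$, and $\mathrm{out}(A)$ those with no end in $A$. Let $O_A$ be the orthant of vectors that are nonnegative on $A$ and nonpositive elsewhere. Unit vectors in $O_A$ are at most $\sqrt2$ apart. For a set $X$ of vectors, let $A(X)$ be the set of vertices $v$ for which $X$ contains a copy of $e_v$.

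### 5.2 NP-Hardness below the Threshold

**Theorem 2.** *For all $\gamma,\eta<\gamma^*$, it is NP-hard to find an $\eta$-approximation at a clean $\gamma$-elbow.*

*Proof.* Choose $\theta$ so close to $30°$ that $\sqrt{1+\sin2\theta}>\max(\gamma,\eta)$. We reduce from minimum vertex cover in 3-regular graphs, which is NP-hard [7]. Let the graph have edge set $E$ and vertex cover number $\tau$. Take two copies of each $e_v$, and one copy each of $y_{uv}$ and $y_{vu}$ for every edge. Put $k=2|E|-\tau$.

Let $X$ contain no far pair, and let $A=A(X)$. Each edge contributes at most one of its two vectors to $X$, and none if both of its ends are in $A$. Counting degrees gives $3|A|=|E|+\mathrm{in}(A)-\mathrm{out}(A)$. Therefore

$$|X|\le2|A|+|E|-\mathrm{in}(A)=2|E|-\big(|A|+\mathrm{out}(A)\big)\le k. \tag{2}$$

The last step holds because $A$ becomes a vertex cover after we add one end of each uncovered edge.

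Conversely, let $A$ be a minimum vertex cover. The orthant $O_A$ contains both copies of $e_v$ for each $v\in A$. It also contains one vector for each edge with exactly one end in $A$. These are $2|A|+|E|-\mathrm{in}(A)=k$ vectors. Thus

$$D(k)\le\sqrt2,\qquad D(k+1)\ge\sqrt2\sqrt{1+\sin2\theta},$$

and $k$ is a clean $\gamma$-elbow of the series from Lemma 3.

An $\eta$-approximation at $k$ has no far pair. It attains equality in (2), and so it yields a minimum vertex cover. We do not know $k$, so we run the supposed algorithm for every size, stopping it at its time bound, and keep the smallest cover obtained. ∎

### 5.3 Optimality of the Ratio ρ(γ)

To reach $\rho(\gamma)$, we must extract a solution from sets that merely avoid very far pairs. We add paths of very far vectors. Violating such a path costs one vector if only very far pairs are forbidden, and costs the whole path if all far pairs are.

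**Theorem 3.** *Let $1<\gamma<\gamma^*$ and $\eta<\rho(\gamma)$. A polynomial-time $\eta$-approximation algorithm for clean $\gamma$-elbows yields a polynomial-time constant-factor approximation for Min-UnCut.*

*Proof.* Choose $\theta\in(\theta(\gamma),30°)$ with $\eta<\sqrt{1+\cos\theta}$. Then $\gamma<\sqrt{1+\sin2\theta}$. Let $M$ be the least integer with $(2M+1)\theta\ge90°$.

*The graph.* Let $G$ be a Min-UnCut instance with optimum $\mathrm{OPT}$. Form $H$ by replacing each edge with a path of three edges, and let $E$ be the edge set of $H$. A path of three edges whose ends lie on the same side has an uncut edge. So each $A\subseteq V(H)$ induces a bipartition of $G$ with at most $\mathrm{in}(A)+\mathrm{out}(A)$ uncut edges.

Let $\kappa$ be the minimum of $\mathrm{in}(A)$ over the vertex covers $A$ of $H$. We claim that $\kappa\le\mathrm{OPT}$. Start with one side of an optimal bipartition of $G$. On the path of a cut edge, alternate the sides. On the path of an uncut edge, add one inner vertex if both ends are in the set, and both inner vertices otherwise. The result is a vertex cover that contains exactly $\mathrm{OPT}$ edges.

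*Wires.* Orient each edge $uv$ of $H$ arbitrarily. Put $\omega_0=0°$ and $\omega_{2M+1}=90°$. For $1\le j\le2M$, put

$$\omega_j=\begin{cases}\min(j\theta,\;90°-2\theta)&j\text{ odd},\\ \min(j\theta,\;90°-\theta)&j\text{ even}.\end{cases}$$

Define $w_j=(-1)^j(\cos\omega_j\,e_u-\sin\omega_j\,e_v)$. These are rational unit vectors with $w_0=e_u$ and $w_{2M+1}=e_v$. They have three properties.

- **(W1)** The vectors $w_j$ and $w_{j+1}$ are very far. Their inner product is $-\cos(\omega_{j+1}-\omega_j)$, and consecutive angles differ by at most $\theta$. For the last step, note that $\omega_{2M}=90°-\theta$.
- **(W2)** For even $j\in[2,2M]$, the vector $w_j$ is far from $e_v$, because $\omega_j\ge2\theta$.
- **(W3)** For odd $j\in[1,2M-1]$, the vector $w_j$ is far from $e_u$, because $\omega_j\le90°-2\theta$.

A *wire* consists of one copy of each of $w_1,\dots,w_{2M}$.

*The instance.* Let $h=(2M-1)|E|$ and $K=2h+2M+1$. Each edge $uv$ of $H$ owns

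- $h+1$ copies of $e_u$ and $h+1$ copies of $e_v$;
- $h$ copies of $y_{uv}$ and $h$ copies of $y_{vu}$;
- two wires.

For a set $X$, we bound the number of members that one edge can own.

| Ends of the edge in $A(X)$ | $X$ has no very far pair | $X$ has no far pair |
|---|---|---|
| none | $2h+2M=K-1$ | $h+2M=K-(h+1)$ |
| one | $(h+1)+h+2M=K$ | $K$ |
| both | $2(h+1)+2(M-1)=K-1$ | $2(h+1)=K-(2M-1)$ |

Consider first the middle column. Each end in $A(X)$ excludes one of the two $y$-vectors. By (W1), a wire contributes at most $M$ vectors. If both ends are in $A(X)$, then $w_1$ and $w_{2M}$ are excluded, and a wire contributes at most $M-1$.

The last column uses two further facts. The vectors $y_{uv}$ and $y_{vu}$ exclude each other. If both ends are in $A(X)$, then (W2) and (W3) exclude the wires entirely.

*The elbow.* Put $k=K|E|-(2M-1)\kappa$. If $X$ has no far pair and $A=A(X)$, then
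$$|X|\le K|E|-(2M-1)\,\mathrm{in}(A)-(h+1)\,\mathrm{out}(A)\le k .$$
When $\mathrm{out}(A)=0$, the last step is the definition of $\kappa$. Otherwise it follows from $h\ge(2M-1)\kappa$.

Conversely, let $A$ be a vertex cover with $\mathrm{in}(A)=\kappa$. An edge with both ends in $A$ owns $2(h+1)$ copies of its ends in $O_A$. An edge with one end in $A$ owns $K$ vectors in $O_A$: the $h+1$ copies of that end, the $h$ copies of one $y$-vector, and the even or the odd half of each wire. Together these are $k$ vectors. So $D(k)\le\sqrt2$ and $D(k+1)\ge\sqrt2\sqrt{1+\sin2\theta}$. Hence $k$ is a clean $\gamma$-elbow.

*The approximation.* An $\eta$-approximation $X$ at $k$ has no very far pair. For $A=A(X)$, the middle column gives $k\le K|E|-\mathrm{in}(A)-\mathrm{out}(A)$. Therefore
$$\mathrm{in}(A)+\mathrm{out}(A)\le(2M-1)\kappa\le(2M-1)\,\mathrm{OPT}.$$
Trying every size and keeping the best bipartition gives a $(2M-1)$-approximation for Min-UnCut. The constant $M$ depends only on $\gamma$ and $\eta$. ∎

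## 6 Parameter Selection

### 6.1 Learning k

A series can have several elbows, so we specify one by a point of the stretch that precedes it. This stretch may rise, but by less than the jump.

**Definition 5.** *Learning $k$ at sharpness $\gamma$:* The input is a series, $l$, and a size $k_0$. It is promised that there is a clean $\gamma$-elbow $k\ge k_0$ with $EF(k)<\gamma\,EF(k_0)$. The task is to find $k$.

The answer is unique, since $EF(j)>\gamma\,EF(k_0)$ for all $j>k$.

**Theorem 4.** *Learning $k$ takes polynomial time for $\gamma>\gamma^*$. It is NP-hard for $1<\gamma<\gamma^*$, even if $k_0=17$ and $EF$ is constant from $k_0$ to $k$.*

*Proof.* Let $\gamma>\gamma^*$. Let $\widehat{EF}(j)$ be the extent that Algorithm 1 returns for size $j$, or $\infty$ if it returns no set. Put $f=\min_{j\ge k_0}\widehat{EF}(j)$. We have $\widehat{EF}\ge EF$, with equality at $k$ by Theorem 1. So $EF(k_0)\le f\le EF(k)$.

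It follows that $\widehat{EF}(k)<\gamma f$, whereas $\widehat{EF}(j)>\gamma\,EF(k)\ge\gamma f$ for all $j>k$. Thus $k$ is the largest $j$ with $\widehat{EF}(j)<\gamma f$.

For hardness, use the instance of Theorem 2, on a graph large enough that $k\ge17$. In a set of diameter less than $\sqrt2$, all inner products are positive. Every member therefore shares a nonzero coordinate with one fixed member. That member has at most two nonzero coordinates, and each coordinate is nonzero in exactly eight vectors. So the set has at most $16$ members. Hence $D(j)=\sqrt2$ for $17\le j\le k$, and the position $k=2|E|-\tau$ of the elbow reveals $\tau$. ∎

### 6.2 The Nearest-Neighbour Algorithm

The fast algorithm of [15] joins each subsequence with its $k-1$ nearest non-overlapping neighbours and returns the best of these sets.

**Proposition 5.** *This algorithm is exact at every clean $2$-elbow. For all $\gamma<2$ and $\eta<\sqrt3$, there is a clean $\gamma$-elbow at $k=3$ where its ratio exceeds $\eta$.*

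*Proof.* At a clean $2$-elbow, take $S$ from Definition 4 and any $s\in S$. The candidates within distance $EF(k)$ of $s$ are non-overlapping and have extent at most $2\,EF(k)<EF(k+1)$. So they are exactly $S$, and the algorithm finds $S$ from $s$.

For the example, let $s_1,s_2,s_3$ be an equilateral triangle of side $1$. For $\xi<1$ close to $1$, put $u_i=s_i+\xi(s_i-s_{i+1})$, with indices modulo $3$. The distances from $u_i$ to $s_i$, $s_{i+1}$, $s_{i+2}$ and $u_{i\pm1}$ are
$$\xi,\qquad 1+\xi,\qquad\sqrt{1+\xi+\xi^2},\qquad\sqrt{1+3\xi+3\xi^2}.$$
Any four of the six points contain a pair $\{u_i,s_{i+1}\}$. Hence $D(3)\le1$ and $D(4)\ge1+\xi>\gamma$.

The points $s_i$ and $u_i$ are each other's unique nearest neighbours. Every set that the algorithm forms from these points therefore contains some $u_i$ and has diameter at least $\sqrt{1+\xi+\xi^2}>\eta$.

These strict inequalities survive small distortions. So we can move the points to rational positions, shrink the configuration, and map it to the unit sphere by inverse stereographic projection. We then apply Lemma 3. Sets that contain an unmarked subsequence have extent greater than $2\,EF(3)$. ∎

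## 7 Trivial Matches

A sharp elbow may tell us where the occurrences are without telling us how to align them. The alignment alone is hard.

**Proposition 6.** *For every $\gamma$ and every $\eta<\sqrt{5/4}$, it is NP-hard to find an $\eta$-approximation at a $\gamma$-elbow that need not be clean.*

*Proof.* We reduce from 3-colouring of 4-regular graphs, which is NP-hard [9]. Let the graph have $N$ vertices, and orient its edges. Let $x_v$ be half the signed incidence vector of $v$. These are rational unit vectors. Their distance is $\sqrt{5/2}$ for adjacent vertices and $\sqrt2$ for distinct non-adjacent ones. Apply Lemma 3 with $\Delta=4$ and $\Gamma\ge\max(4,2\gamma)$.

The subsequences $W(v,0)$ show that $EF(N)\le\lambda\sqrt{5/2}$. Any $N+1$ non-overlapping subsequences include an unmarked one, so $EF(N+1)>\Gamma\lambda$. Hence $N$ is a $\gamma$-elbow.

A proper colouring $v\mapsto o_v\in\{0,2,4\}$ gives the set $\{W(v,o_v)\}$ of extent $\lambda\sqrt2$. Conversely, take $N$ non-overlapping subsequences of extent less than $\lambda\sqrt{5/2}$. They consist of one $W(v,o_v)$ for each vertex. All $o_v$ have the same parity, and adjacent vertices have different values. This is a proper colouring with at most three colours. An $\eta$-approximation therefore decides 3-colourability. ∎

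## 8 Conclusion

At clean elbows, the complexity of $k$-Motiflets changes at a jump of $(1+\sqrt3)/2$. Above this value, polynomial time suffices to find an exact motiflet, and to find the elbow from a point of the preceding stretch. Below it, both tasks are NP-hard. The optimal approximation ratio there is $\rho(\gamma)$, unless Min-UnCut has a constant-factor approximation. The nearest-neighbour algorithm needs a jump of $2$, so the interval from $1.366$ to $2$ measures how far its guarantee of exactness can be improved.

Our results are worst-case statements, and we have not evaluated Algorithm 1 on data. Its exponent grows like $1/(\gamma-\gamma^*)$ near the threshold, and we do not know whether this is necessary. We also leave open the single value $\gamma=\gamma^*$, and the optimal ratio at elbows that are not clean.
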